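\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\Nna}{N_{\mathrm{na}}}
\newcommand{\Nis}{N_{\mathrm{is}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Robustness Functions and the Price of Sample Reuse]
{The Simulation Complexity of Robustness Functions and the Exact Price of Sample Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper studies how many black-box simulations are needed to estimate the probability of an arbitrary robustness requirement under every member of a finite family of atomless distributions. We show that, up to logarithmic factors in the count and in the accuracy, this number is determined by the metric entropy of the set of possible robustness functions. We then find the price of drawing one sample in advance and reusing it for the whole family. If an adaptive algorithm attains accuracy $\ep$ with $N$ simulations, then for every integer $k\ge1$ and every $c>2k+1$, one reweighted i.i.d.\ sample of size $N^{1+1/k+o(1)}$ attains accuracy $c\ep$. For $c<2k+3$, no non-adaptive method achieves a smaller exponent for all families. For $c<3$, non-adaptive methods can need exponentially many simulations. The constants depend neither on the dimension of the uncertainty nor on the size of the family. Only simulations are counted, and not the cost of designing the sampling distribution.
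\end{abstract}

\maketitle

\section{Introduction}

{\em Probabilistic robustness analysis} asks how likely an uncertain system is to meet its specifications. The distribution of the uncertainty is seldom known, so the probability has to be evaluated for a whole family of distributions. The result is called a {\em robustness function}. Each simulation of the system can be expensive, and the basic question is how many simulations the whole function requires.

Barmish, Lagoa and Tempo \cite{BLT} use the uniform distributions on concentric balls. Chen, Zhou and Aravena observed that a simulation made for one radius can be reused for many others \cite{C0}. In dimension $d$, with radii ranging over $[a/\lambda,a]$, the whole function then costs on average at most $1+d\ln\lambda$ times as much as one value \cite{C1}. In \cite{CZA} they introduced a family with uniformly distributed radius, for which the factor drops to $1+\ln\lambda$. The cost therefore depends strongly on the family, and two questions arise. Which property of a family determines the cost? How much is lost by reusing one sample fixed in advance, compared with choosing each simulation in the light of the earlier outcomes?

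We answer both questions for all finite families of atomless distributions, in the worst case over the robustness requirement. Up to logarithmic factors in the count and in the accuracy, the cost is governed by the number of bits needed to write the answer down. The loss from fixing the sample follows an exact law: {\em if the error may grow by a factor between $2k+1$ and $2k+3$, the number of simulations is raised to the power $1+1/k$ in the worst case.}

The notation is as follows. The uncertainty $\varDelta$ takes values in a standard Borel space $\Omega$. A robustness requirement is a measurable function $\II:\Omega\to\{0,1\}$, equal to $1$ where the specifications are met. The maximum norm and the sum norm are written $|\cdot|_\infty$ and $|\cdot|_1$. Mutual information $I(\cdot\,;\cdot)$ and Shannon entropy $\mathrm{Ent}(\cdot)$ are taken with natural logarithms; we use their standard properties as found in \cite{CT}. The letter $C$ stands for positive absolute constants which may change from line to line.

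\subsection{The Envelope of a Family}

The factors $1+d\ln\lambda$ and $1+\ln\lambda$ are the integrals of the pointwise suprema of the respective families of densities. This envelope does not measure the cost in general. For the Gaussian distributions with identity covariance and mean in the Euclidean unit ball, its integral grows exponentially in $\sqrt d$. Yet polynomially many simulations suffice, because the likelihood ratios with respect to the centered Gaussian have bounded variance. A general theory needs a different invariant.

Section 2 fixes the model and reviews earlier work. Section 3 introduces the invariant. Section 4 converts an arbitrary adaptive algorithm into one reusable sample. Section 5 describes families on which adaptation is provably useful, and Section 6 combines the two bounds. Section 7 gives examples. All proofs are collected in the appendices.

\section{Modeling Simulation}

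Throughout, a {\em family} $\DD$ is a finite nonempty set of atomless probability measures on $\Omega$. Its size is arbitrary, as for an arbitrarily dense grid of radii. The robustness function of a requirement $\II$ is the vector
\[
\mathscr{R}_{\II}=\big(P\{\II=1\}\big)_{P\in\DD}\in[0,1]^{\DD}.
\]
An algorithm knows $\DD$ and may use randomness. It learns about $\II$ only through {\em simulations}, that is, evaluations of $\II$ at points of its choice. All its rules are measurable. If its output is $\widehat{\mathscr R}$, its error is
\[
\sup_{\II}\;\E\,|\widehat{\mathscr R}-\mathscr R_{\II}|_\infty .
\]

\begin{definition}
$\Nad(\ep)$ is the least $N$ such that some algorithm has error at most $\ep$ and makes at most $N$ simulations in every run. $\Nna(\ep)$ is the same minimum over {\em non-adaptive} algorithms, which choose all their points before seeing any outcome. $\Nis(\ep)$ is the same minimum over {\em importance sampling} algorithms, which have the form
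\[
\widehat{\mathscr R}(P)=\frac12+\frac1N\sum_{j=1}^N w_P(\varDelta_j)\Big(\II(\varDelta_j)-\frac12\Big).
\]
Here $\varDelta_1,\dots,\varDelta_N$ are i.i.d.\ samples from one distribution, and the weight functions $w_P$ are fixed in advance.
\end{definition}

The weights need not be exact likelihood ratios, so a small bias is permitted. Clearly $\Nad\le\Nna\le\Nis$.

\subsection{Existing Results}

Whether adaptation helps randomized algorithms for linear problems was asked by Novak \cite{Novak}. Heinrich \cite{Hein} showed that it does, for vector-valued means on certain $L_p$ balls with $p<\infty$. Krieg, Novak and Ullrich \cite{KNU} bounded the gain when arbitrary linear measurements are allowed, and singled out the case of function values as an open problem. Our problem has function values and {\em bounded} inputs, a case which these results do not settle.

Hu, Peale and Reingold \cite{HPR} characterize a related sample complexity by metric entropy, up to powers of $1/\ep$. There the sampling distribution is given and the test functions are bounded. Here the sampling distribution has to be found, and the likelihood ratios admit no uniform bound. Sensitivity sampling \cite{LS} pays for the integral of the envelope and, in addition, for a dimension. Sharper changes of density are known for finite-dimensional subspaces of $L_1$ \cite{BLM,Tal}.

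The closest precedent for our method is the sparsification of codes by Brakensiek and Guruswami \cite{BG}, refined in \cite{LMW}. It combines a minimax argument with the entropy of unions of independent copies, following Gilmer \cite{Gil}. We also use the pinning argument of \cite{Mon,RT}, the direct sum method of information complexity \cite{BJKS}, and the estimation of Fourier weights from \cite{GL,KM}.

\section{Entropy of Robustness Functions}

Let $H(\delta)$ be the logarithm of the least number of closed balls of radius $\delta$ in $(\mathbb R^{\DD},|\cdot|_\infty)$ which cover all the robustness functions $\mathscr R_{\II}$. Define
\[
K(\ep)=\sup_{\delta\ge\ep}\Big(\frac{\delta}{\ep}\Big)^2H(\delta).
\]
This quantity refers to no algorithm and to no sampling distribution.

\begin{theorem}\label{thm1}
For every family and every $\ep\in(0,\frac12)$,
\[
\Nad(\ep/8)\ge K(\ep)/6 .
\]
Conversely, with $K=2+K(\ep)$, for every integer $k\ge1$,
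\[
\Nis(Ck\ep)\le Ck\,K^{1+1/k}\ln^8K .
\]
In particular, $\Nis(C\ep\ln K)\le CK\ln^9K$.
\end{theorem}

The proof occupies Appendix A. The lower bound is an application of Fano's inequality. The idea of the upper bound is the following. If no sampling distribution works, duality produces a random perturbation of the requirement which hides in the sampling noise and still moves the robustness function. Many independent copies of a small perturbation fit into one requirement. They have to share the available entropy, so each copy has a short description. But the part of the sampling noise which a short description can predict is small. We can therefore pass to a smaller perturbation, and repeat the argument until the perturbation is too small to matter.

\section{From Adaptive Algorithms to Sample Reuse}

When we start from an algorithm rather than from a covering, the constant in the accuracy can be identified.

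\begin{theorem}\label{thm2}
Let $N\ge2$ be an integer, and suppose that a family has $\Nad(\ep)\le N$. Then, for every integer $k\ge1$ and every $\theta\in(0,1)$,
\[
\Nis\big((1+\theta)(2k+1)\ep\big)\le Ck\,\theta^{-10}N^{1+1/k}\ln^8N .
\]
\end{theorem}

This is proved in Appendix B. Each of the $k$ passages to a smaller perturbation costs about $2\ep$, and the last perturbation costs about $\ep$. The next section shows that none of these costs can be avoided.

\section{A Hierarchical Family and an Adaptive Algorithm}\label{sec5}

In this section a requirement is encoded as $f=2\II-1$, and $Pf=\int f\,dP$.

\subsection{The Family}

Fix integers $k\ge1$ and $R\ge2$, and take the complete $R$-ary tree of depth $k$. Let $L(v)$ be the set of leaves below a node $v$, with $L(a)=\{a\}$ for a leaf $a$. Give each leaf the space $\Omega_a=[0,1)$ and each internal node the space
\[
\Omega_v=\{\pm1\}^{L(v)}\times\{\pm1\}^{L(v)}\times[0,1),
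\]
whose points are written $\omega=(x,y,u)$. Let $\mu_v$ be the uniform distribution on $\Omega_v$, and let $\Omega$ be the disjoint union of all these spaces. For $S\subseteq L(v)$ put $\chi_S=\prod_{a\in S}x_a$.

A member of the family $\DD_{k,R}$ is specified by a leaf $a$ and, for each of its $k$ proper ancestors $v$, two sets $S_v,S'_v\subseteq L(v)$ of which {\em exactly one contains $a$}. It is the probability measure
\[
P=\frac1{4k+1}\Big[\mu_a+\sum_v\big(4+2y_a(\chi_{S_v}-\chi_{S'_v})\big)\mu_v\Big].
\]
With $m_v=\mu_vf$ and $c_{v,a}(S)=\mu_v(fy_a\chi_S)$, we have
\begin{equation}\label{value}
(4k+1)\,Pf=m_a+\sum_v\big[4m_v+2c_{v,a}(S_v)-2c_{v,a}(S'_v)\big].
\end{equation}

\subsection{The Adaptive Algorithm}

Put $w_{v,a}=\sum_Sc_{v,a}(S)^2$. By Bessel's inequality, $\sum_{a\in L(v)}w_{v,a}\le1$. By Parseval's identity,
\begin{equation}\label{weight}
w_{v,a}=\E\big[f(x,y,u)f(x,y',u')\,y_ay'_a\big],
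\end{equation}
where all five arguments are independent and uniform. The algorithm has two parameters, a tolerance $\zeta\in(0,1)$ and a sample size $s$. Every step uses fresh samples.

\noindent\hrulefill

\begin{itemize}
\item {\em Scanning.} At each internal node $v$, draw $s$ pairs as in (\ref{weight}). Use them to estimate $m_v$ and all $w_{v,a}$ by averages. Flag the pair $(v,a)$ if the estimate of $w_{v,a}$ exceeds $2\zeta^2$. If some node gets more than $\zeta^{-2}$ flags, stop and return $0$.

\item {\em Flipping.} For each flagged $(v,a)$, draw $s$ points $\omega$ from $\mu_v$. Evaluate $f^\pm(\omega)=\frac12[f(\omega)\pm f(\omega^a)]$, where $\omega^a$ is $\omega$ with $x_a$ negated. Let $\tilde c_{v,a}(S)$ be the average of $f^-y_a\chi_S$ if $a\in S$, and the average of $f^+y_a\chi_S$ otherwise.

\item {\em Descending.} For each flagged $(v,a)$ and each node $v'\ne v$ on the path from $v$ to $a$, draw $s|L(v')|$ points from $\mu_{v'}$. Estimate all $c_{v',a}(S)$ by averages, or $m_a$ if $v'=a$.

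\item {\em Output.} For a member with leaf $a$, let $v$ be the node nearest to the root for which $(v,a)$ is flagged. In (\ref{value}), replace the coefficients $c$ above $v$ by $0$ and those at $v$ by $\frac12\tilde c_{v,a}$. For the other terms use the scanning estimates and the descending estimates made for $(v,a)$. If there is no such $v$, replace $m_a$ and all the coefficients $c$ by $0$. Truncate the resulting estimate of $Pf$ to $[-1,1]$.
\end{itemize}

\noindent\hrulefill

\smallskip

The algorithm gives up on one level of each path, and it loses only half of that level. A non-adaptive algorithm does not know where to flip or descend, and it loses all the levels in full.

\begin{theorem}\label{thm3}
Let $\ep_k=1/(8k+2)$ and $\theta\in(0,1)$. For the family $\DD_{k,R}$,
\begin{align*}
\Nad\big((1+\theta)\ep_k\big)&\le C(k/\theta)^8R^{k-1}\ln R,\\
\Nna\big((1-\theta)(2k+1)\ep_k\big)&\ge\theta R^k .
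\end{align*}
\end{theorem}

Both bounds are established in Appendix C.

\section{Computational Complexity}

For $c\ge1$, let $\alpha(c)$ be the infimum of the exponents $\alpha$ for which there is a constant $C'$ with
\[
\Nna(c\ep)\le C'\,\Nad(\ep)^{\alpha}
\]
for all families and all $\ep\in(0,\frac12)$.

\begin{theorem}\label{thm4}
{\rm(i)} We have
\[
\alpha(c)=\begin{cases}\infty&\text{for }1\le c<3,\\[2pt]
1+1/k&\text{for }2k+1<c<2k+3,\quad k=1,2,\dots\end{cases}
\]

{\rm(ii)} Fix $\beta\ge10$. Let $c_N$ be the infimum of the factors $c$ such that, for all families and all $\ep$, $\Nad(\ep)\le N$ implies $\Nna(c\ep)\le N\ln^\beta N$. For large $N$, $c_N$ lies between two positive multiples of $\ln N/\ln\ln N$, with constants depending only on $\beta$.

Both statements also hold with $\Nis$ in place of $\Nna$.
\end{theorem}

The deduction from Theorems \ref{thm2} and \ref{thm3} is in Appendix C. Thus adaptation can save a power of the number of simulations, even against a competitor who is allowed any fixed multiple of the error. Among non-adaptive methods, plain importance sampling already attains the best worst-case exponent.

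\section{Examples}

Consider first the uniform distributions on the balls of radius $r\in[a/\lambda,a]$ in dimension $d$. Take any finite grid which contains all the radii $a4^{-j/d}$ in this range, and let $J=1+\lfloor d\ln\lambda/\ln4\rfloor$ be the number of these radii. Every robustness function is $1$-Lipschitz in the variable $d\ln r$, so $H(\delta)\le C(1+d\ln\lambda)/\delta$. For a lower bound, cut the largest ball at the $J$ radii and declare each piece wholly good or wholly bad. Two such requirements give values at least $3/4$ apart at the outer radius of the innermost piece on which they differ. Hence $H(1/4)\ge J\ln2$. Since $H(\delta)=0$ for $\delta\ge\frac12$, it follows that
\[
K(\ep)\asymp(1+d\ln\lambda)\,\ep^{-2},\qquad 0<\ep\le\tfrac14 .
\]
For the family of \cite{CZA}, the same computation applies with $d$ replaced by $1$. The two known reuse factors are therefore entropies. The integral transform of \cite{CZA} between the two robustness functions is exact, but by Theorem \ref{thm1} it cannot remove the factor $d$ for arbitrary black-box requirements.

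Next, suppose that the members of $\DD$ span a linear space of dimension $D$. The robustness functions then lie in the unit ball of a $D$-dimensional normed space. So $H(\delta)\le D\ln(3/\delta)$ for $\delta<1$, and $K(\ep)\le CD\ep^{-2}$. Up to logarithmic factors, Theorem \ref{thm1} gives the sample size familiar from \cite{BLM,Tal}, without using the linear structure in any other way.

\section{Conclusion}

For finite families of atomless distributions, the simulation complexity of the robustness function is determined by its metric entropy, up to logarithmic factors in the count and in the accuracy. The worst-case exponent paid for reusing one sample is a staircase with steps at the odd integers $3,5,7,\dots$. Its values at the steps themselves are not determined here. Our sampling distributions come from duality arguments, and we make no claim that they can be computed efficiently.

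\appendix

\section{Proof of Theorem \ref{thm1}}

In the appendices we estimate $(Pf)_{P\in\DD}$, where $f=2\II-1$. This doubles all errors and covering radii and leaves the value of $K$ unchanged. We keep the letter $\ep$ for the doubled accuracy.

Let $\mu$ be the average of the members of $\DD$. It is atomless, and each density $dP/d\mu$ is bounded by $|\DD|$. Given $\xi>0$, partition $\Omega$ into cells $\Omega_1,\dots,\Omega_M$ of positive measure so that each density is within $\xi$, in $L_1(\mu)$, of its cellwise average. Define the matrix $A$ by $A_{Pi}=P(\Omega_i)$. If $x$ is the vector of the cell averages of $f$, then
\begin{equation}\label{disc}
|Pf-(Ax)_P|\le\xi\qquad(P\in\DD).
\end{equation}
No bound below depends on $M$, so $\xi$ may be taken as small as we please.

Let $Q=[-1,1]^M$, and let $T$ be the list of the rows of $A$ and their negatives. Every $t\in T$ has $|t|_1=1$. Put
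\[
\|x\|=|Ax|_\infty=\max_{t\in T}\ip tx\le|x|_\infty .
\]
The random variables in the following lemmas take finitely many values. For a random vector $F$ and a random variable $Y$, define
\[
\sigma(F)=\max_i(\E F_i^2)^{1/2},\qquad \err(F\mid Y)=\min_v\E|AF-v(Y)|_\infty .
\]
Both are seminorms in $F$. The second is at most $\E\|F\|$, vanishes on functions of $Y$, and does not increase when $Y$ is refined. By Jensen's inequality,
\begin{equation}\label{two}
\E\big\|F-\E[F\mid Y]\big\|\le2\err(F\mid Y).
\end{equation}

Whenever a variable $Y'$ is introduced to describe a vector $F'$, it is generated from $F'$ with fresh randomness. If $F'$ is a function of $(F,Y)$, this gives
\begin{equation}\label{chain}
I(F;Y,Y')\le I(F;Y)+I(F';Y').
\end{equation}
We also use two standard facts. For independent $X_j$, $\sum_jI(X_j;W)\le I((X_j)_j;W)$. For a fair sign $\varsigma$ and $|g|\le1$, Pinsker's inequality gives
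\begin{equation}\label{pinsker}
\E[\varsigma\, g(W)]\le\sqrt{2I(\varsigma;W)}.
\end{equation}

A {\em noisy algorithm} with input $x\in Q$ chooses indices $i_1,\dots,i_N$ one at a time. For each it receives a fresh random sign $y_r$ with mean $x_{i_r}$. Its transcript $w=(i_1,y_1,\dots,i_N,y_N)$ has the law
\begin{equation}\label{law}
\Pi_x(w)=\prod_{r=1}^N\pi(i_r\mid w_{<r})\,\frac{1+y_rx_{i_r}}2,
\end{equation}
where $\pi$ is its query rule. Its output is a vector $v(w)\in[-1,1]^{\DD}$.

\begin{lemma}\label{noisy}
If $\Nad(\ep)\le N$, there is a noisy algorithm with $N$ queries such that $\E|Ax-v(w)|_\infty\le\ep$ for every $x\in Q$.
\end{lemma}

\begin{proof}
Split each cell into $J$ parts of equal measure. On each part of $\Omega_i$, let $f$ be an independent random sign with mean $x_i$. Then $Pf$ has mean $(Ax)_P$ and variance at most $|\DD|/J$. The given algorithm can be run on this $f$ by making one noisy query whenever it visits a new part. Add dummy queries to bring their number to $N$, and truncate the output to $[-1,1]^{\DD}$.

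After the private randomness is integrated out, the transcript has a law of the form (\ref{law}). The conditional law of the output given the transcript does not depend on $x$, and we replace the output by its conditional mean. The error is then at most $\ep+o(1)$ as $J\to\infty$, uniformly in $x$. The pairs $(\pi,v)$ range over a compact set, and a limit point has the required property.
\end{proof}

\begin{definition}
Condition $\mathrm H(N,\ep)$ holds if, for every $b\in(0,1]$ and every random $U\in Q$, there is a $W$ with $I(U;W)\le Nb^2$ and $\err(U\mid W)\le\ep/b$.
\end{definition}

\begin{lemma}\label{H}
Each of the inequalities $\Nad(\ep)\le N$ and $K(\ep)\le N$ implies $\mathrm H(N,\ep)$. If $N\ge2$, then $\mathrm H(N,\ep)$ implies $\ep\ge(32N)^{-1/2}$.
\end{lemma}

\begin{proof}
In the first case, let $W$ be the transcript of the noisy algorithm on the input $bU$. A sign with mean $z$ has relative entropy at most $z^2$ with respect to a fair sign. The chain rule gives $I(U;W)\le Nb^2$, and $v(W)/b$ estimates $AU$ with error at most $\ep/b$.

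In the second case, the random functions in the proof of Lemma \ref{noisy} show that $AQ$ lies in the closure of the set of vectors $(Pf)_P$. Let $W$ be the center of a ball containing $AU$ in an optimal covering of radius $\ep/b$. Then $\mathrm{Ent}(W)\le H(\ep/b)\le Nb^2$.

For the last claim, take $U=\varsigma\cdot(1,\dots,1)$ and $b=(8N)^{-1/2}$. By (\ref{pinsker}), $\ep/b\ge1-\sqrt{2Nb^2}=\frac12$.
\end{proof}

In Lemmas \ref{rare}--\ref{compress} we assume $N\ge2$ and $\mathrm H(N,\ep)$.

\begin{lemma}\label{rare}
If $F\in Q$ and $\sigma(F)^2\le N^{-3}$, then $\E\|F\|\le17\ep$.
\end{lemma}

\begin{proof}
Take $m=\lceil N^2\rceil$ independent copies $F_j$ of $F$ and independent fair signs $\varsigma_j$. Choose $\tau_j\in T$, as a function of $F_j$, with $\ip{\tau_j}{F_j}=\|F_j\|$. Let $U$ be the coordinatewise truncation of $\sum_j\varsigma_jF_j$ to $[-1,1]$. We have
\[
|U_i-\varsigma_jF_{j,i}|\le\Big|\sum_{l\ne j}\varsigma_lF_{l,i}\Big| .
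\]
The right side is independent of $\tau_j$ and has mean at most $\sqrt m\,\sigma(F)\le\sqrt{2/N}$. Thus
\[
\E[\varsigma_j\ip{\tau_j}U]\ge\E\|F\|-\sqrt{2/N}.
\]

Take $W$ from $\mathrm H(N,\ep)$ with $b=1$, and write $\tau=(\tau_1,\dots,\tau_m)$. The signs are independent of $\tau$, so $\sum_jI(\varsigma_j;W,\tau)\le N$. Choose $j$ for which the summand is at most $1/N$. A function of $(W,\tau)$ with values in $[-1,1]$ estimates $\ip{\tau_j}U$ with mean error at most $\ep$. By (\ref{pinsker}), $\E[\varsigma_j\ip{\tau_j}U]\le\ep+\sqrt{2/N}$. Finally, $2\sqrt{2/N}\le16\ep$ by Lemma \ref{H}.
\end{proof}

The next lemma says that a sparse vector needs only a proportional share of the information.

\begin{lemma}\label{binary}
Let $p,b,\kappa\in(0,1]$, and let $X\in\{0,1\}^M$ satisfy $\E X_i\le p$ for all $i$. There are a variable $Y$ and a function $Z$ of $(X,Y)$ such that
\begin{gather*}
|Z|_\infty\le4\kappa,\qquad \sigma(Z)\le2\kappa\sqrt p,\qquad \err(X-Z\mid Y)\le72\,\ep/b,\\
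I(X;Y)\le CNb^2p\,\kappa^{-2}\ln(N/p).
\end{gather*}
\end{lemma}

\begin{proof}
Let $m=\lceil1/(2p)\rceil$, and take independent copies $X_1=X,X_2,\dots,X_m$. Since $(1-\E X_i)^{m-1}\ge\frac12$, the variables
\[
U_i=\frac{\prod_{j}(1-X_{j,i})}{2(1-\E X_i)^{m-1}}
\]
lie in $[0,1]$. They satisfy $\E[U_i\mid X_1]=(1-X_{1,i})/2$. Take $W$ from $\mathrm H(N,\ep)$, and put $h=Nb^2$. The joint law is invariant under permutations of the copies.

{\em Pinning.} For a set $J$ of coordinates, let $D_j$ be the restriction of $X_j$ to $J$, and let $D=(D_1,\dots,D_m)$. Start with $J$ empty. While some coordinate $i$ has $I((X_{j,i})_j;W\mid D)>\kappa^2$, add it to $J$. By the chain rule, the process stops with $|J|\le h/\kappa^2$. Define
\[
G=\E[U\mid D,W]-\E[U\mid D]\in Q,\qquad g=\E[G\mid X_1].
\]
By the stopping rule and Pinsker's inequality, $\E G_i^2\le\kappa^2/2$. The variables $\E[G_i\mid X_j]$ are centered and identically distributed, and they are the projections of $G_i$ on $m$ mutually orthogonal subspaces. Hence $\E g_i^2\le\kappa^2/(2m)\le\kappa^2p$.

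By (\ref{two}), $\E\|U-\E[U\mid D]-G\|\le2\ep/b$. Take the conditional expectation given $X_1$ inside the norm. The middle term becomes a function of $D_1$, because $D_2,\dots,D_m$ are independent of $X_1$. We obtain
\begin{equation}\label{pinned}
\err(X+2g\mid D_1)\le4\ep/b .
\end{equation}

{\em Thresholding.} Given $X$, draw $s=\lceil8\kappa^{-2}\ln N\rceil$ independent samples from the conditional law of $(D,W)$. Let $Y$ be their list; it determines $D_1$. Let $\bar G$ be the average of the corresponding values of $G$. By Hoeffding's inequality, the event $E_i=\{|\bar G_i-g_i|\le\kappa\}$ fails with probability at most $N^{-3}$. Put
\[
\hat g_i=\operatorname{sign}(\bar G_i)\max(|\bar G_i|-\kappa,0),
\]
which is a function of $Y$. On $E_i$ we have $|g_i-\hat g_i|\le\min(|g_i|,2\kappa)$.

Let $Z_i=2(\hat g_i-g_i)$ on $E_i$ and $Z_i=0$ otherwise. Then $Z$ satisfies the first two bounds. The remainder $V=2(\hat g-g)-Z$ has $V/4\in Q$ and $\sigma(V/4)^2\le N^{-3}$, so $\E\|V\|\le68\ep$ by Lemma \ref{rare}. Since $X-Z=X+2g-2\hat g+V$, the third bound follows from (\ref{pinned}).

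{\em Information.} The copies remain independent given $D$. By symmetry, $I(X_1;W\mid D)\le h/m\le2hp$. Therefore
\[
I(X;Y)\le\mathrm{Ent}(D_1)+s\,I(X_1;W\mid D)\le h\kappa^{-2}p\ln(e/p)+2shp,
\]
which gives the last bound.
\end{proof}

\begin{lemma}\label{compress}
If $F\in Q$ and $\sigma(F)^2\le\eta$, there is a $Y$ with
\[
I(F;Y)\le CN\eta\ln^8N,\qquad \err(F\mid Y)\le C\ep .
\]
\end{lemma}

\begin{proof}
For $\eta\le N^{-3}$, take $Y$ constant and use Lemma \ref{rare}. Otherwise we may assume $N^{-3}<\eta\le1$. Let $L=\lceil\log_2N\rceil$. Expand the positive and negative parts of $F$ in binary:
\[
F=\sum_{\ell=1}^L2^{-\ell}(X_\ell^+-X_\ell^-)+F_0,\qquad|F_0|_\infty\le1/N\le6\ep .
\]
The $\ell$-th digit of a coordinate is nonzero only if $|F_i|\ge2^{-\ell}$. Apply Lemma \ref{binary} to each $X_\ell^\pm$ with
\[
p=\min(1,4^\ell\eta),\qquad b=\ell^22^{-\ell-1},\qquad\kappa=1/(16L).
\]
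Let $Y_1$ list the resulting descriptions, and put $F'=2\sum_\ell2^{-\ell}(Z_\ell^+-Z_\ell^-)$. Then $|F'|_\infty\le16\kappa\le1$ and $\sigma(F')\le8L\kappa\sqrt\eta=\sqrt\eta/2$. Since $\sum\ell^{-2}<\infty$ and $b^2p\le\ell^4\eta$, we get
\[
\err(F-F'/2\mid Y_1)\le C\ep,\qquad I(F;Y_1)\le CN\eta\ln^8N .
\]
Repeat the construction with $(F',\eta/4)$ in place of $(F,\eta)$, until Lemma \ref{rare} applies. The errors add up with weights $1,\frac12,\frac14,\dots$. By (\ref{chain}), the information bounds add up with weights $1,\frac14,\frac1{16},\dots$.
\end{proof}

The last lemma turns short descriptions into a sampling distribution. It does not use condition $\mathrm H$.

\begin{lemma}\label{transfer}
Let $\eta_0\in(0,1)$, $B\ge1$ and $c_0,c_1\ge0$. Suppose that the following hold for every random $F\in Q$.
\begin{enumerate}
\item[(a)] If $\sigma(F)^2\le\eta_0$, then $\E\|F\|\le c_0$.
\item[(b)] If $\sigma(F)^2\le\eta$ with $\eta\in[\eta_0,1]$, there is a $Y$ with $I(F;Y)\le B\eta$ and $\E\|F\|\le c_1+\E\|\E[F\mid Y]\|$.
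\end{enumerate}
Then $\Nis(c_0+kc_1+\xi)\le CkB\eta_0^{-1/k}$ for every integer $k\ge1$.
\end{lemma}

\begin{proof}
For $\nu\in[0,\infty)^M$, write $\ip xz_\nu=\sum_i\nu_ix_iz_i$ and $|x|_\nu^2=\ip xx_\nu$. Let $\CC(\nu)$ be the class of random $F\in Q$ such that
\begin{equation}\label{subg}
\E\exp\ip zF_\nu\le\exp\big(\tfrac12|z|^2_\nu\big)\qquad\text{for all }z\in Q .
\end{equation}
This class contains $0$ and is closed under mixtures of laws and under conditional expectations. If $\nu'\ge\nu$, then $\CC(\nu')\subseteq\CC(\nu)$; to see this, test with $z_i\nu_i/\nu'_i$. If $F\in\CC(\nu)$ and $F'=\E[F\mid Y]$, the variational formula for relative entropy gives
\begin{equation}\label{DV}
I(F;Y)\ge\E\big[\ip{F'}F_\nu-\tfrac12|F'|_\nu^2\big]=\tfrac12\,\E|F'|^2_\nu .
\end{equation}

{\em Construction of the weights $\nu$.} Put $\rho=\eta_0^{-1/k}$, $\eta_j=\rho^j\eta_0$ and $a_j=c_0+jc_1$. For $j=0,\dots,k$ we construct $\nu_j$ with $|\nu_j|_1=2jB\rho$ such that
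\begin{equation}\label{ind}
F\in\CC(\nu_j),\quad\sigma(F)^2\le\eta_j\quad\Longrightarrow\quad\E\|F\|\le a_j .
\end{equation}
By (a), we can take $\nu_0=0$. Assume (\ref{ind}) for some $j<k$. The points $((\E F_i^2)_i,\E\|F\|)$ with $F\in\CC(\nu_j)$ form a convex set. It is disjoint from the open convex set $\{(u,r):\max_iu_i<\eta_j,\ r>a_j\}$. By separation, there are $\gamma_0,\dots,\gamma_M\ge0$, not all zero, with
\[
\gamma_0(\E\|F\|-a_j)\le\sum_{i=1}^M\gamma_i(\E F_i^2-\eta_j)\qquad(F\in\CC(\nu_j)).
\]
Taking $F=0$ shows that $\gamma_0>0$. Normalize $(\gamma_1,\dots,\gamma_M)$ to a probability vector $\varrho$, or take any $\varrho$ if these numbers all vanish. Then
\begin{equation}\label{avg}
F\in\CC(\nu_j),\quad\E|F|_\varrho^2\le\eta_j\quad\Longrightarrow\quad\E\|F\|\le a_j .
\end{equation}

Set $\nu_{j+1}=\nu_j+2B\rho\,\varrho$. Let $F\in\CC(\nu_{j+1})$ with $\sigma(F)^2\le\eta_{j+1}$, and take $Y$ from (b). The vector $F'=\E[F\mid Y]$ belongs to $\CC(\nu_j)$. By (\ref{DV}),
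\[
B\rho\,\E|F'|^2_\varrho\le I(F;Y)\le B\rho\,\eta_j .
\]
So $\E\|F'\|\le a_j$ by (\ref{avg}), and $\E\|F\|\le a_{j+1}$. This completes the induction. As $\eta_k=1$, every $F\in\CC(\nu_k)$ has $\E\|F\|\le a_k$.

{\em Construction of the estimator.} Let $n=\lceil16|\nu_k|_1\rceil$, and choose a strictly positive probability vector $q$ with $\nu'=nq/8\ge\nu_k$. For $r=1,\dots,n$, independently draw a cell $i_r$ from $q$ and a point $\varDelta_r$ from $\mu$ conditioned on that cell. With $e_i$ the coordinate vectors and $\varsigma_r$ independent fair signs, put
\[
\hat x=\frac1n\sum_r\frac{f(\varDelta_r)}{q_{i_r}}e_{i_r},\qquad
\Gamma=\frac2n\sum_r\frac{\varsigma_r}{q_{i_r}}e_{i_r}.
\]
The mean of $\hat x$ is the vector $x$ of cell averages of $f$. For $z\in Q$,
\[
\E\exp\ip z\Gamma_{\nu'}=\Big(\sum_iq_i\cosh(z_i/4)\Big)^n\le\exp\big(\tfrac12|z|^2_{\nu'}\big).
\]
Hence every conditional expectation of $\Gamma$ which takes values in $Q$ belongs to $\CC(\nu_k)$.

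Given vectors $u_t$ with $u_{-t}=-u_t$, estimate $\ip tx$ by $\ip{u_t}{\hat x}$. This is an importance sampling algorithm. By (\ref{disc}), its expected error on $f$ is at most
\[
\xi+\E\max_{t\in T}\big[\,|t-u_t|_1+\ip{u_t}{x-\hat x}\big]\le\xi+\Phi(u),
\]
where
\[
\Phi(u)=\E\max_{t\in T}\big[\,|t-u_t|_1+\ip{u_t}\Gamma\big].
\]
The inequality is the usual symmetrization for a convex function of $x-\hat x$; the values $f(\varDelta_r)$ are absorbed by the signs. The function $\Phi$ is convex and invariant under $(u_t)\mapsto(-u_{-t})$. So the constraint $u_{-t}=-u_t$ does not change its minimum.

Write the maximum over $t$ as a maximum over randomized selections $\tau\in T$ depending on $\Gamma$. Linear programming duality gives
\[
\min_u\Phi(u)=\max_\tau\,\inf_u\,\E\big[\,|\tau-u_\tau|_1+\ip{u_\tau}F\big],\qquad F=\E[\Gamma\mid\tau].
\]
The infimum is $-\infty$ unless $F\in Q$ almost surely, and in that case it equals $\E\ip\tau F$. Such an $F$ belongs to $\CC(\nu_k)$. Hence $\min\Phi\le a_k$.
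\end{proof}

Theorem \ref{thm1} can now be assembled. For the upper bound, Lemma \ref{H} gives $\mathrm H(K,\ep)$. By Lemmas \ref{rare} and \ref{compress} and by (\ref{two}), the hypotheses of Lemma \ref{transfer} hold with
\[
\eta_0=K^{-3},\qquad c_0=17\ep,\qquad c_1=C\ep,\qquad B=CK\ln^8K .
\]
Apply that lemma with $3k$ in place of $k$ and with $\xi\le\ep$. The last assertion of the theorem is the case $k=\lceil\ln K\rceil$.

For the lower bound, let $N=\Nad(\ep/8)$, and fix $\delta\ge\ep$ with $J=e^{H(\delta)}\ge2$. There are $J$ requirements whose vectors $(Pf)_P$ are pairwise more than $\delta$ apart. If $\xi$ is small enough, their cell averages $x_1,\dots,x_J$ satisfy $\|x_j-x_l\|>\delta$ for $j\ne l$. Let $U$ be uniform on these points. Condition $\mathrm H(N,\ep/8)$ with $b=\ep/\delta$ gives a $W$ with $\err(U\mid W)\le\delta/8$. By Markov's inequality, $U$ can be identified from $W$ with probability at least $3/4$. By Fano's inequality,
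\[
N(\ep/\delta)^2\ge I(U;W)\ge\ln J-\tfrac14\ln(J-1)-\big(\ln4-\tfrac34\ln3\big)\ge\tfrac16\ln J .
\]
Taking the supremum over $\delta$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm2}}

Fix the noisy algorithm of Lemma \ref{noisy}. By Lemma \ref{H}, $\mathrm H(N,\ep)$ holds. Let $\theta$ be the reciprocal of an integer greater than $1$. We verify the hypotheses of Lemma \ref{transfer} with nearly optimal constants.

\begin{lemma}\label{base}
If $F\in Q$ and $\sigma(F)^2\le\theta^5/N$, then $\E\|F\|\le(1+C\theta)\ep$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be the expected number of queries to $i$ on the input $0$, so that $|\nu|_1=N$. Suppose that $|x|_\infty\le1-\theta$ and $|x|^2_\nu\le\theta^3$. By (\ref{law}), the relative entropy of $\Pi_0$ with respect to $\Pi_{\pm x}$ is
\[
-\frac12\sum_i\nu_i\ln(1-x_i^2)\le\frac{|x|_\nu^2}{2\theta}\le\frac{\theta^2}2 .
\]
By Pinsker's inequality, $\Pi_x$ and $\Pi_{-x}$ are within $\theta$ in total variation. Every output $v$ satisfies $|Ax-v|_\infty+|Ax+v|_\infty\ge2\|x\|$. Hence $(1-\theta)\|x\|\le\ep$.

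Scaling an arbitrary $x\in Q$ into this range, we get
\[
\|x\|\le(1-\theta)^{-2}\big(1+\theta^{-3/2}|x|_\nu\big)\ep .
\]
It remains to note that $\E|F|_\nu\le\sqrt N\sigma(F)\le\theta^{5/2}$.
\end{proof}

\begin{lemma}\label{sharp}
If $F\in Q$ and $\sigma(F)^2\le\eta$ with $\eta\ge\theta^5/N$, there is a $Y$ with
\[
I(F;Y)\le C\theta^{-5}N\eta\ln^8N,\qquad
\E\|F\|\le(2+C\theta)\ep+\E\big\|\E[F\mid Y]\big\| .
\]
\end{lemma}

\begin{proof}
Round each coordinate of $F$ toward zero to a multiple of $\theta$, and call the result $X$. Then $\Pr\{X_i\ne0\}\le p$, where $p=\eta/\theta^2$.

{\em Superposition.} Take $m=\lceil\theta/(2p)\rceil$ independent copies $X_1,\dots,X_m$ of $X$. Let $U_i$ be the first nonzero term of $X_{1,i},\dots,X_{m,i}$, or $0$ if there is none. Run the noisy algorithm on $U$. At each query $i$, record also the position and the value of that first nonzero term, or the fact that there is none. Let $W$ be the transcript together with these records.

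Each record imposes separate conditions on the separate copies, and it determines the law of the sign that is returned. So the probability of a given value of $W$ factors over $X_1,\dots,X_m$, and {\em the copies are independent given $W$}. A record takes at most $1+2m/\theta$ values. Given what precedes them, the query indices and the signs carry no further information about the copies. Consequently some $j$, which we now fix, has
\begin{equation}\label{share}
I(X_j;W)\le\frac Nm\ln(1+2m/\theta)\le C\theta^{-3}N\eta\ln(N/\theta).
\end{equation}

Define $U'$ in the same way as $U$, but without the $j$-th copy. The $i$-th coordinate of $X_j-U+U'$ vanishes unless $X_{j,i}$ and $U'_i$ are both nonzero, and then it equals one of them. Put
\[
Z=\E[X_j-U+U'\mid X_j,W],\qquad\psi_i=\Pr\{U'_i\ne0\mid W\}.
\]
By conditional independence,
\[
|Z_i|\le\psi_i\,1\{X_{j,i}\ne0\},\qquad\E[\psi_i\mid X_j]=\Pr\{U'_i\ne0\}\le(m-1)p\le\theta/2 .
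\]
For the same reason, $X_j-Z=\E[U\mid X_j,W]-\E[U'\mid W]$. The output of the algorithm is a function of $W$, so Jensen's inequality gives $\err(X_j-Z\mid W)\le\ep$.

{\em Repetition.} Given $F$, draw $s=\lceil6\theta^{-1}\ln(N/\theta)\rceil$ independent samples from the conditional law of $W$ given $X_j=X$. Let $Y_1$ be their list, and let $\bar Z$ and $\bar\psi$ be the averages of the corresponding values of $Z$ and $\psi$. Then $\err(X-\bar Z\mid Y_1)\le\ep$. By (\ref{share}),
\[
I(F;Y_1)\le C\theta^{-4}N\eta\ln^2(N/\theta).
\]
The set $\mathcal E=\{i:\bar\psi_i>\theta\}$ is determined by $Y_1$. The Chernoff bound gives
\begin{equation}\label{exc}
\Pr\{i\in\mathcal E\mid F\}\le e^{-s\theta/6}\le\theta/N .
\end{equation}

{\em The remainder.} Let $V$ agree with $\bar Z$ on $\mathcal E$ and vanish elsewhere, and put $G=F-X+\bar Z-V$. Then
\[
|G_i|\le|F_i-X_i|+\theta\,1\{X_i\ne0\}\le\min(2\theta,|F_i|).
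\]
Lemma \ref{compress}, applied to $G/(2\theta)$, gives a $Y_2$ with $\err(G\mid Y_2)\le C\theta\ep$ and $I(G;Y_2)\le C\theta^{-2}N\eta\ln^8N$. By (\ref{chain}), $Y=(Y_1,Y_2)$ satisfies the required information bound. Since $F-V=(X-\bar Z)+G$,
\[
\err(F-V\mid Y)\le(1+C\theta)\ep .
\]

Choose $\tau\in T$, as a function of $F$, with $\ip\tau F=\|F\|$. By (\ref{two}),
\begin{align*}
\E\|F\|-\E\big\|\E[F\mid Y]\big\|&\le\E\ip\tau{F-\E[F\mid Y]}\\
&\le2\err(F-V\mid Y)+\E\ip\tau{V-\E[V\mid Y]}.
\end{align*}
Both $V$ and $\E[V\mid Y]$ are bounded by $1$ and vanish outside $\mathcal E$. By (\ref{exc}) and Lemma \ref{H}, the last term is at most $2\theta/N\le C\theta\ep$.
\end{proof}

To conclude, apply Lemma \ref{transfer} with
\[
\eta_0=\theta^5/N,\quad c_0=(1+C\theta)\ep,\quad c_1=(2+C\theta)\ep,\quad B=C\theta^{-5}N\ln^8N,
\]
and with $\xi\le\theta\ep$. The error is at most $(1+C\theta)(2k+1)\ep$, and the sample size is at most $Ck\theta^{-10}N^{1+1/k}\ln^8N$. Decreasing $\theta$ by a bounded factor gives Theorem \ref{thm2}. \qed

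\section{Proofs of Theorems \ref{thm3} and \ref{thm4}}

\subsection{Proof of Theorem \ref{thm3}}

In terms of $f$, the accuracy $\ep_k$ becomes $1/(4k+1)$.

{\em The adaptive bound.} Run the algorithm of Section \ref{sec5} with $\zeta=\theta/(23k)$ and $s=\lceil C\zeta^{-4}\ln(kR^k/\zeta)\rceil$. Negating $x_a$ changes the sign of $\chi_S$ exactly when $a\in S$, so $\tilde c_{v,a}(S)$ is an unbiased estimate of $c_{v,a}(S)$. Consider the following events.
\begin{enumerate}
\item Every scanning estimate is accurate to $\zeta^2$.
\item For every pair $(v,a)$ at which the algorithm flips, and every $S$ with $|c_{v,a}(S)|>\zeta$, the estimate $\tilde c_{v,a}(S)$ is accurate to $\zeta$.
\item Every descending estimate is accurate to $\zeta$.
\end{enumerate}
There are $kR^k$ pairs $(v,a)$. For each of them, (2) concerns at most $\zeta^{-2}$ sets, which are determined by $f$. In (3), the at most $2^{|L(v')|}$ estimates at a node $v'$ are based on $s|L(v')|$ points. By Hoeffding's inequality and the union bound, the three events hold together with probability at least $1-\zeta$, if $C$ is large enough. Assume that they hold.

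A flagged pair has $w_{v,a}>\zeta^2$, so the algorithm does not stop early. An unflagged pair has $w_{v,a}\le3\zeta^2$, so $|c_{v,a}(S)|\le2\zeta$ for all $S$. At a flagged pair, each $c_{v,a}(S)$ is within $\zeta$ of $0$ or of $\tilde c_{v,a}(S)$. In both cases
\[
\big|c_{v,a}(S)-\tfrac12\tilde c_{v,a}(S)\big|\le\zeta+\tfrac12|\tilde c_{v,a}(S)| .
\]
Since $|f^+|+|f^-|=1$ and exactly one of $S_v,S'_v$ contains $a$,
\[
|\tilde c_{v,a}(S_v)|+|\tilde c_{v,a}(S'_v)|\le1 .
\]
Thus the coefficients at the first flagged node contribute an error of at most $1+4\zeta$ to (\ref{value}). If no node on the path is flagged, $m_a$ contributes at most $1$ instead. The coefficients at any other node contribute at most $8\zeta$, each term $4m_v$ at most $4\zeta$, and an estimated $m_a$ at most $\zeta$. The total is at most $1+13k\zeta$ for all members at once. The expected error is therefore at most
\[
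\frac{1+13k\zeta}{4k+1}+2\zeta\le\frac{1+\theta}{4k+1}.
\]

There are at most $2R^{k-1}$ internal nodes, so scanning and flipping use at most $C\zeta^{-2}sR^{k-1}$ simulations. At depth $\ell$ the algorithm descends from at most $\zeta^{-2}R^\ell$ pairs, and each descent uses at most $2sR^{k-\ell-1}$ simulations. In every run, the total is at most
\[
Ck\zeta^{-2}sR^{k-1}\le C(k/\theta)^8R^{k-1}\ln R .
\]

{\em The non-adaptive bound.} Choose a leaf $a$ uniformly. Then choose, uniformly and independently, a sign $\varsigma$ and a set $S_v\subseteq L(v)$ for each proper ancestor $v$ of $a$. Let $f=y_a\chi_{S_v}$ on these spaces $\Omega_v$, let $f=\varsigma$ on $\Omega_a$, and let $f=1$ elsewhere.

Fix the randomness of a non-adaptive algorithm with $n$ points. For each internal node $v$, regard the $x$-components of its points in $\Omega_v$ as vectors over the field with two elements, and let $E_v$ be their span. Call a leaf $a$ {\em exposed} if $\Omega_a$ contains one of the points, or if the coordinate vector $e_a$ lies in $E_v$ for some proper ancestor $v$. A subspace contains at most as many coordinate vectors as its dimension. So at most $n$ leaves are exposed.

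Suppose that $a$ is not exposed. For each proper ancestor $v$, a linear functional vanishes on $E_v$ and not at $e_a$. In other words, there is a set $D_v\ni a$ with $\chi_{D_v}=1$ at all the points in $\Omega_v$. The involution
\[
\big((S_v)_v,\varsigma\big)\longmapsto\big((S_v\triangle D_v)_v,-\varsigma\big)
\]
preserves the distribution and all the observed values. Take a pair matched by it, the first element of which has $\varsigma=1$, and consider the member specified by $a$, $S_v$ and $S'_v=S_v\triangle D_v$. By (\ref{value}), $(4k+1)Pf$ equals $2k+1$ for the first requirement and $-(2k+1)$ for the second. The output is the same for both. Hence the average error is at least
\[
\Big(1-\frac n{R^k}\Big)\frac{2k+1}{4k+1}.
\]
Averaging over the randomness of the algorithm gives the claim. \qed

\subsection{Proof of Theorem \ref{thm4}}

Since $\Nna\le\Nis$, it is enough to prove the upper bounds for $\Nis$ and the lower bounds for $\Nna$.

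(i) Note that $\Nad(\ep)\ge1$ in the range considered. If $c>2k+1$, Theorem \ref{thm2} with a small fixed $\theta$ gives $\alpha(c)\le1+1/k$.

Now let $k\ge0$ and $c<2k+3$. Choose $\theta$ with $c(1+\theta)\le(1-\theta)(2k+3)$, and put $\ep=(1+\theta)\ep_{k+1}$. For the families $\DD_{k+1,R}$, Theorem \ref{thm3} gives
\[
\Nad(\ep)=O(R^k\ln R),\qquad\Nna(c\ep)\ge\theta R^{k+1}\qquad(R\to\infty).
\]
For $k\ge1$ this forces $\alpha(c)\ge1+1/k$. For $k=0$, it shows that $\Nna(c\ep)$ is unbounded and at least exponential in $\Nad(\ep)$, so $\alpha(c)=\infty$.

(ii) Apply Theorem \ref{thm2} with $\theta=\frac12$ and $k=\lceil\ln N/\ln\ln N\rceil$. Then $N^{1/k}\le\ln N$, and the sample size is at most $N\ln^{10}N$ for large $N$. This gives the upper bound.

For the lower bound, apply Theorem \ref{thm3} with $\theta=\frac12$ and
\[
k=1+\Big\lfloor\frac{\ln N}{(\beta+11)\ln\ln N}\Big\rfloor,\qquad
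R=\Big\lfloor\big(N/\ln^9N\big)^{1/(k-1)}\Big\rfloor .
\]
For large $N$ we have $R\ge\ln^{\beta+10}N$ and $N/(2\ln^9N)\le R^{k-1}\le N/\ln^9N$. Hence
\[
\Nad\big(\tfrac32\ep_k\big)\le N,\qquad
\Nna\big(\tfrac12(2k+1)\ep_k\big)\ge R^k/2>N\ln^\beta N .
\]
It follows that $c_N\ge(2k+1)/3$. \qed

\end{document}
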